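\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Selective Encoding for Timely Updates: A Simpler Derivation of the Average Age and the Optimal Real Codeword Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a bufferless, non-preemptive transmitter that receives a Poisson stream of i.i.d.\ updates from a finite alphabet and sends only the $k$ most likely values over an error-free channel. Bastopcu, Buyukates and Ulukus obtained the average age of this system and, for fixed $k$, the real codeword lengths that minimize it. We give a simpler proof of their result. By a known forward-time identity, the average age is a sum of three means: a residual transmission time, a wait for an arrival, and a codeword length. No second moment of a waiting time or of an update cycle is needed. For the optimization, we write down a one-parameter family of lengths with Kraft sum one. The intermediate value theorem selects a member, and expanding a square shows that it is the unique minimizer. The same proofs cover randomized selective encoding with a fixed selection probability.
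\end{abstract}

\section{Introduction}
Age of information measures how stale the knowledge of a receiver is. If the newest update delivered by time $t$ was generated at time $u(t)$, the age is $\Delta(t)=t-u(t)$ \cite{Kaul12,Survey}. When updates are sent bit by bit, the source code sets their service times, so age minimization becomes a coding problem \cite{Zhong16,Zhong18,Mayekar}.

In this work, we revisit the \emph{highest $k$ selective encoding} scheme of Bastopcu, Buyukates and Ulukus \cite{BBU}. Their main result has two parts: a formula for the average age \cite[Thm.~1]{BBU}, and an expression for the real codeword lengths that minimize it \cite[Sec.~IV]{BBU}. We prove both, together with their randomized versions.

The closest works for the first part are \cite{Najm17,Soysal19,Kesidis}, which analyze bufferless queues with blocking. The formula is that of the M/G/1/1 queue in \cite{Najm17}, taken at a thinned arrival rate. References \cite{BBU,Najm17,Soysal19} cut the area under the age curve into trapezoids, each involving two consecutive updates. They then factor a cross moment and compute the second moment of an update cycle. Reference \cite{Kesidis} obtains the whole age distribution by Palm inversion.

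We look forward in time instead. The stationary age has the same law as the time needed to deliver a packet that has not yet been generated. This identity appears in \cite[Eq.~(12)]{Parallel}, where it is applied to parallel servers, and it has a worst-case analogue in real-time systems \cite{Gunzel}. We combine it with the residual time argument familiar from the Pollaczek--Khinchine formula \cite[Sec.~3.5]{BG}. Neither idea is ours, and both are proved below. Together they give the formula term by term. The trapezoid proof is already short, so the gain in this part is the removal of its moment calculations rather than a saving in length.

The larger simplification is in the second part. Reference \cite{BBU} and its extended version \cite{BBUlong} use Dinkelbach's parametric method \cite{Dinkelbach}, the KKT conditions, and a separate proof by contradiction that the Kraft inequality is tight. They arrive at two coupled equations in two unknowns, to be solved by an iteration. For the related zero-wait model, \cite{Mayekar} uses a variational formula and a minimax argument to show that the Shannon lengths of a tilted pmf are uniquely optimal. We keep the stationarity equation of \cite{BBU} and Dinkelbach's device of clearing the denominator. Our observation is that the solutions of that equation with Kraft sum one can be written down directly, using a single parameter. One elementary inequality then proves optimality, with no appeal to optimization theory. Existence, uniqueness and the convergence of bisection come out of the same argument. As in \cite{BBU}, the optimization is over real lengths; we do not solve the integer problem.

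\section{System Model and Problem Formulation}\label{sect:model}
Packets are generated at the points of a Poisson process of rate $\lambda>0$. Their values are i.i.d., independent of the arrival times, with pmf $P_X(x_1)\geq\dots\geq P_X(x_n)>0$. Fix $k\in\{1,\dots,n\}$, and call a packet \emph{selected} if its value is one of $x_1,\dots,x_k$. A selected packet of value $x_i$ that finds the transmitter idle occupies it for $\ell_i\geq 0$ time units and is then delivered. Here $\ell_i$ is the length of its codeword. All other packets are lost. Put
\begin{align}
q_k=\sum_{i=1}^k P_X(x_i),\quad p_i=\frac{P_X(x_i)}{q_k},\quad a=\frac{1}{\lambda q_k}.
\end{align}
Let $L$ equal $\ell_i$ with probability $p_i$, $1\leq i\leq k$, and write
\begin{align}
m=a+\E[L].
\end{align}
By Poisson thinning \cite[Ch.~5]{LP}, the selected packets form a Poisson process of rate $1/a$, marked by i.i.d.\ lengths distributed as $L$. From now on, ``arrival'' means a selected arrival.

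The system starts idle with an arbitrary finite age. The average age is
\begin{align}\label{def_age}
\Delta=\lim_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt,
\end{align}
and the design problem is
\begin{align}\label{problem}
\min_{\ell\in\mathbb{R}^k}\ \Delta\qquad\mbox{s.t.}\quad\sum_{i=1}^k2^{-\ell_i}\leq1.
\end{align}
The constraint, which is the Kraft inequality \cite{Cover}, already forces $\ell_i\geq0$.

\section{Average Age Analysis}\label{sect:age}
We use Birkhoff's ergodic theorem in the following form \cite[Ch.~12]{DVJ}. Take a homogeneous Poisson process on $\mathbb{R}$ with i.i.d.\ marks, and let $f(t)$ be a fixed nonnegative measurable function of this process shifted by $t$. Then $T^{-1}\int_0^Tf(t)\,dt\to\E[f(0)]$ almost surely.

The passage to steady state is standard. Extend the arrivals to all of $\mathbb{R}$. An arrival that follows a gap longer than $\max_i\ell_i$ is transmitted whatever happened earlier. Almost surely, such gaps occur arbitrarily far in the past and in the future. Running the system forward from them defines it on $\mathbb{R}$, in a way that commutes with time shifts. This stationary system has the same age as the original one once the first such arrival after time $0$ is delivered. We may therefore work with the stationary system, and the limit (\ref{def_age}) exists almost surely and equals $\E[\Delta(0)]$.

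\begin{theorem}\label{thm:age}
For highest $k$ selective encoding with any lengths $\ell_i\geq0$, almost surely
\begin{align}\label{age}
\Delta=\frac{\E[L^2]}{2m}+a+\E[L].
\end{align}
\end{theorem}
\begin{Proof}
Let $R(t)$ be the remaining transmission time at time $t$, which is zero if the transmitter is idle. The first packet generated after time $0$ to reach the receiver does so at time
\begin{align}
F=R(0)+Z+S,
\end{align}
where $Z$ is the wait from time $R(0)$ to the next arrival, and $S$ is the length of that arrival. Since $R(0)$ depends only on the arrivals up to time $0$, the later arrivals are independent of it. Hence $\E[Z]=a$ and $\E[S]=\E[L]$.

For $t\geq0$, the events $\{\Delta(t)\geq t\}$ and $\{F>t\}$ coincide: each says that nothing generated after time $0$ has been delivered by time $t$. By stationarity, $\Prob(\Delta(0)\geq t)=\Prob(F>t)$. Integrating over $t$ gives
\begin{align}
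\Delta=\E[F]=\E[R(0)]+a+\E[L].
\end{align}

Finally, $\E[R(0)]$ is the time average of $R(t)$. After time $R(0)$, idle periods $Z_j$ alternate with transmissions of length $S_j$. By memorylessness, the pairs $(Z_j,S_j)$ are i.i.d.\ copies of $(Z,S)$. The $j$th transmission adds $S_j^2/2$ to the integral of $R$, so the strong law of large numbers gives
\begin{align}
\E[R(0)]=\lim_{N\to\infty}\frac{\sum_{j\leq N}S_j^2/2}{\sum_{j\leq N}(Z_j+S_j)}=\frac{\E[L^2]}{2m},
\end{align}
which proves (\ref{age}).
\end{Proof}

Putting the first two terms of (\ref{age}) over a common denominator gives the form stated in \cite[Thm.~1]{BBU},
\begin{align}\label{age_source}
\Delta=\frac{\E[L^2]+2a\E[L]+2a^2}{2(\E[L]+a)}+\E[L].
\end{align}

\section{Optimal Codeword Design}\label{sect:opt}
In this section, we solve (\ref{problem}) with $\Delta=m+\E[L^2]/(2m)$. We begin with the candidates. For $y\geq0$, let $v_i\geq0$ be the unique solution of $p_iv_i2^{v_i}=y$. Each $v_i$ increases continuously and strictly from $0$ to $\infty$ with $y$. Subtract a common constant to make the Kraft sum one:
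\begin{align}\label{curve}
\ell_i=v_i-c,\qquad c=-\log_2\sum_{j=1}^k2^{-v_j}.
\end{align}
With $b=y2^{-c}\geq 0$, these lengths satisfy
\begin{align}\label{relations}
\sum_{i=1}^k2^{-\ell_i}=1,\qquad p_i(\ell_i+c)=b\,2^{-\ell_i}\quad\mbox{for all }i.
\end{align}
The next lemma compares them with any other feasible lengths $\ell'$. We write $L'$, $m'$, $\Delta'$ for the quantities belonging to $\ell'$. We put $\delta_i=\ell_i'-\ell_i$ and $\delta=L'-L$, where both lengths are evaluated at the same random symbol.

\begin{lemma}\label{lem}
Let $\ell$ satisfy (\ref{relations}) for some $b\geq0$ and $c\in\mathbb{R}$, and put $\theta=2m-c$. Then every feasible $\ell'$ satisfies
\begin{align}\label{compare}
m'(\Delta'-\theta)\geq m(\Delta-\theta)+\tfrac12\E[\delta^2].
\end{align}
\end{lemma}
\begin{Proof}
We have $m\Delta=m^2+\frac12\E[L^2]$ and $m'=m+\E[\delta]$. Expanding the squares,
\begin{align}
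&m'(\Delta'-\theta)-m(\Delta-\theta)\nonumber\\
&\qquad=\E[(L+c)\delta]+(\E[\delta])^2+\tfrac12\E[\delta^2].
\end{align}
By (\ref{relations}) and the inequality $x\ln2\geq1-2^{-x}$,
\begin{align}
\E[(L+c)\delta]=b\sum_i2^{-\ell_i}\delta_i\geq\frac{b}{\ln2}\Big(1-\sum_i2^{-\ell'_i}\Big),
\end{align}
which is nonnegative because $\ell'$ is feasible.
\end{Proof}

The last step is the usual proof of Gibbs' inequality. By the lemma, a candidate is optimal as soon as $\Delta=2m-c$, that is, as soon as $y$ is a zero of
\begin{align}\label{h}
h(y)=c-m+\frac{\E[L^2]}{2m}.
\end{align}

\begin{theorem}\label{thm:opt}
For fixed $k$ and $\lambda>0$, the function $h$ has exactly one zero on $[0,\infty)$, and this zero is positive. The lengths (\ref{curve}) at this zero are the unique solution of the real-valued problem (\ref{problem}). In particular, the optimal lengths have Kraft sum one.
\end{theorem}
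\begin{Proof}
At $y=0$, we have $c=-\log_2k\leq0$ and $L=\log_2k<m$, so $h(0)<0$. For $y>0$, the smallest probability $p_k$ gives the largest value $v_k$. Hence, by (\ref{relations}),
\begin{align}
2^{-\ell_i}\geq2^{-\ell_k}=\frac{p_kv_k}{\sum_jp_jv_j}\geq p_k.
\end{align}
Thus $m$ stays bounded as $y\to\infty$, while $c\to\infty$, so $h(y)\to\infty$. Being continuous, $h$ has a positive zero.

At any zero, $\Delta=\theta$, and Lemma~\ref{lem} gives $\Delta'>\Delta$ for every feasible $\ell'\neq\ell$. All zeros therefore yield the same lengths, and hence the same $c=2m-\Delta$. Since $c$ is strictly increasing in $y$, there is only one zero.
\end{Proof}

Since $h$ is negative before its zero and positive after it, bisection converges to the optimum.

It remains to translate Theorem~\ref{thm:opt} into the notation of \cite{BBU}. Let $W$ be the Lambert function, the inverse of $w\mapsto we^w$ on $[0,\infty)$ \cite{Lambert}, so that $v_i\ln2=W(y\ln2/p_i)$. At the optimum, put $\beta=b/\ln2>0$ and $\theta=2m-c$, which is the minimum age. Summing the second relation in (\ref{relations}) over $i$ gives $b=\E[L]+c$, and so
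\begin{align}\label{c_source}
c=\frac{-\theta+2\beta\ln2+2a}{3}.
\end{align}
Since $y=b2^c$, the relation $2^{-\ell_i}=p_iv_i/b$ now reads
\begin{align}\label{lambert}
\ell_i=-\log_2\left[\frac{p_i}{\beta(\ln2)^2}\,W\!\left(\frac{\beta(\ln2)^2}{p_i}\,2^{c}\right)\right].
\end{align}
This is the formula of \cite[Sec.~IV]{BBU}. There, $(\theta,\beta)$ is specified by two conditions: the Kraft sum is one, and the minimum of $m'(\Delta'-\theta)$ over feasible $\ell'$ is zero. Our pair meets both.

Conversely, let any pair with $\beta>0$ meet both conditions, with $c$ and $\ell$ given by (\ref{c_source}) and (\ref{lambert}). The identity $W(x)=xe^{-W(x)}$ turns (\ref{lambert}) into (\ref{relations}) with $b=\beta\ln2$. Then $b=\E[L]+c$ and (\ref{c_source}) give $\theta=2m-c$. By Lemma~\ref{lem}, $\ell$ attains the zero minimum, so $\Delta=\theta\leq\Delta'$ for all feasible $\ell'$. Thus the two conditions describe exactly the optimal lengths.

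\section{Optimal Codeword Design under Randomized Selective Encoding}\label{sect:rand}
In the randomized scheme of \cite{BBU}, each packet with value $x_i$, $i>k$, is also selected, independently and with probability $\alpha$. Put $\alpha_i=1$ for $i\leq k$ and $\alpha_i=\alpha$ for $i>k$, and let $q_{k,\alpha}=\sum_{i=1}^n\alpha_iP_X(x_i)$.

\begin{theorem}\label{thm:rand}
For fixed $k$ and $\alpha\in(0,1]$, Theorems~\ref{thm:age} and~\ref{thm:opt} and formulas (\ref{age_source}) and (\ref{lambert}) hold for the randomized scheme, with $n$ codewords in place of $k$ and with
\begin{align}
p_i=\frac{\alpha_iP_X(x_i)}{q_{k,\alpha}},\qquad a=\frac{1}{\lambda q_{k,\alpha}}.
\end{align}
\end{theorem}
\begin{Proof}
By thinning, the selected packets again form a Poisson process of rate $1/a$, and their values are i.i.d.\ with pmf $p_1\geq\dots\geq p_n>0$. Sections~\ref{sect:age} and~\ref{sect:opt} used nothing else about the selection rule.
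\end{Proof}

This gives \cite[Thm.~2]{BBU} and the lengths that accompany it.

\section{A Numerical Example}\label{sect:num}
The family (\ref{curve}) does not depend on $\lambda$, so examples can be produced without finding a zero. Choose $y>0$ and solve $h(y)=0$ for $a$ instead. The equation is quadratic in $m$, and gives
\begin{align}\label{param}
\Delta=\sqrt{c^2+2\E[L^2]},\qquad a=\frac{\Delta+c}{2}-\E[L].
\end{align}
Whenever this $a$ is positive, the lengths are optimal for it and $\Delta$ is the minimum age.

For instance, take $k=n=3$, the pmf $(\frac35,\frac15,\frac15)$, and $y=\frac{24}{5}$. Then $v=(2,3,3)$, $c=1$ and $\ell=(1,2,2)$, so $\E[L]=\frac75$ and $\E[L^2]=\frac{11}{5}$. By (\ref{param}), these lengths are optimal at $\lambda=1/a\approx3.818$, where the minimum age is $\sqrt{27/5}\approx2.324$.

\section{Conclusions}
We reproved the average age formula and the optimal real codeword lengths of \cite{BBU}, for deterministic and randomized selection. The first follows by adding the three mean delays that precede the next fresh delivery. The second follows from one scalar equation and one expansion of a square. We kept $k$ and $\alpha$ fixed throughout; their best values, which \cite{BBU} examines numerically, are not addressed here.

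\end{document}
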